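# Square-Root Laws for Recourse Invalidation When a Symmetric Learner Is Retrained on a Sliding Window of I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse tells a rejected user what to change, but the model is often retrained before the user returns. We study a model retrained on the latest $n$ records of an i.i.d. stream by any learner that ignores the order of its data. We assume no stability, no bound on the model shift and no particular model class. For horizons of at most $n$ updates, we prove two results: 1) If the minimum recourse cost has no ties across updates, a minimum-cost recourse stays valid throughout $m$ updates with probability $O(1/\sqrt m)$. 2) For any recourse generator that ignores data order and has a robustness parameter, the setting that sufficed on all but a fraction $\alpha$ of the last $N$ updates fails at the next update with probability $O(\sqrt\alpha+N^{-1/9})$. The constants are absolute, and a moving average attains the rates $1/\sqrt m$ and $\sqrt\alpha$. The second result also bounds the miscoverage of conformal prediction with rolling residuals, in a regime where existing bounds for predictors with memory are uninformative.

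## 1 Introduction

Consider a lender that regularly refits its classifier on its most recent records. A rejected applicant is told the cheapest change that would win approval (Wachter et al., 2017; Ustun et al., 2019). By the time she has made the change, another classifier is in place, and experiments show that her recourse often fails (Rawal et al., 2020).

The paper *Robust Algorithmic Recourse Design Under Model Shifts*, cited below as RARD, asks how to bound this invalidation rate without assuming a model class, and how to meet a rate chosen by the user. It assumes a uniform bound on the change in the score function. It also treats the recourse as weighted-exchangeable with calibration records, although a recourse is produced by optimization. We pursue its two questions from a description of the retraining process alone.

The first challenge is to decide whether the fragility of cheap recourse can be removed by choosing a better learner. We show that it is a general law. With i.i.d. records, a learner that ignores their order, and no ties in the minimum cost, the cheapest recourse survives $m\le n$ updates with probability $O(1/\sqrt m)$. This holds for every model class and cost function, however small each update is.

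The second challenge is to decide how much robustness to add. A natural method is to backtest: replay the recourse generator on past updates and use a setting that nearly always worked. If the updates were exchangeable, this would be conformal calibration. However, successive models share almost all of their data, and an archive shorter than the window contains no two independent training sets. We prove that, for i.i.d. records and order-blind learners and generators, the backtest still has a distribution-free guarantee. Its nominal level $\alpha$ becomes $O(\sqrt\alpha)$, up to a vanishing remainder, and this loss can occur.

Both results come from bounds on the probability that a statistic of one window, or of one update, outranks most of its successors.

## 2 Background and Related Work

**Robust recourse:** Upadhyay et al. (2021) optimize against a prescribed set of parameter shifts. Hamman et al. (2023) obtain probabilistic guarantees under distributional and smoothness conditions on the model change. Stępka et al. (2024) estimate robustness from separately retrained models, and De Toni et al. (2024) study invalidation caused by temporal change in the environment. Our bounds concern the actual sequence of deployed models and need no additional training.

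**Conformal inference under dependence:** Barber & Pananjady (2025) analyze split conformal prediction for scores with memory. For i.i.d. records, memory $n$ and $N$ calibration scores, their Corollary 1 bounds miscoverage by $\alpha+n/(N+1)$. This allows order-dependent scores, but is uninformative for $N\le n$, the regime studied here. Adaptive conformal inference (Gibbs & Candès, 2021) needs no distributional assumption. It adjusts the level by feedback and controls a long-run average, whereas we analyze the unmodified quantile rule at a given date.

**Outliers in reversible chains:** The closest earlier result is due to Chikina, Frieze & Pegden (2017). In a stationary reversible Markov chain with real labels on its states, the probability that at most $\ell$ of the next $m$ labels reach the initial label is at most $\sqrt{(2\ell+1)/(m+1)}$. Aldous & Vazirani (1995) proved a related square-root mistake bound. We take from Chikina et al. the idea of comparing one-sided with two-sided outliers.

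Their theorem does not apply here, for two reasons. Unordered sliding windows are not Markov, and ordered windows are not reversible. Also, the outcome of a backtest belongs to a directed transition and not to a state. Lemma 4 and Theorem 7 overcome these two obstacles.

## 3 Problem Formulation

Let $(Z_i)_{i\in\mathbb Z}$ be records in a standard Borel space. A record may be a whole batch of examples. At date $t$, the training window is the multiset $S_t=\{Z_{t+1},\dots,Z_{t+n}\}$, and the deployed classifier is $f_t:\mathcal X\to\{0,1\}$, where $1$ is favorable. All functions below are assumed measurable.

**Assumption 1.** The records are i.i.d., and $f_t$ is obtained by applying a fixed learning rule to the multiset $S_t$.

*Remark.* Assumption 1 is in force throughout. It covers learners that use a fresh random seed at each date. Attach an independent uniform tag to every record, and take as the seed the sum of the tags in the window modulo one. These seeds are i.i.d.

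**Definition 2.** A *window score* is a sequence $Y_t=\Gamma(S_t,\xi_t)$, where the $\xi_t$ are i.i.d. and independent of the records. An *update score* is a sequence
$$R_t=\rho\big(Z_t;\{Z_{t+1},\dots,Z_{t+n-1}\};Z_{t+n}\big).$$
Both take extended real values.

An update score describes the passage from $S_{t-1}$ to $S_t$. It may treat the departing and arriving records in any way.

Fix a user $\boldsymbol x_0$, an action set $\mathcal A$ and a cost $c\ge0$.

**Definition 3.** The minimum recourse cost at date $t$ is
$$C_t=\inf\{c(\boldsymbol x_0,\boldsymbol x):\boldsymbol x\in\mathcal A,\ f_t(\boldsymbol x)=1\}.$$
For a recourse $\boldsymbol x^{\rm CF}\in\mathcal A$ issued at date $0$, the number of invalidations is $I_m=\#\{1\le t\le m:f_t(\boldsymbol x^{\rm CF})=0\}$.

We ask two questions: 1) How likely is $I_m$ to be small when $\boldsymbol x^{\rm CF}$ has minimum cost? 2) What invalidation rate can be guaranteed from the archive of past models?

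Probabilities are taken over the whole stream. For $1\le m\le n$, our bounds use the factor
$$\kappa_m=\begin{cases}\big(1-50(m+1)/n\big)^{-1}&\text{if }100(m+1)\le n,\\ 30&\text{otherwise.}\end{cases}$$
In the first case $\kappa_m\le2$, and $\kappa_m\to1$ as $m/n\to0$. The letter $\ell$ denotes a nonnegative integer. Proofs are in Appendix B.

## 4 Invalidation of a Minimum-Cost Recourse

We first relate the future of a window to its past. Given $S_0$, the two are dependent, because a record that leaves soon cannot have arrived recently. The next lemma shows that this dependence costs only the factor $\kappa_m$.

**Lemma 4.** *Let $Y_t$ be a window score and $\succ$ any measurable relation. Let $E_j^{\pm}$ be the event that $Y_{\pm t}\succ Y_0$ for at most $\ell$ values $t\in\{1,\dots,j\}$. Suppose that $1\le m\le n$ and*
$$\mathbb P(E_j^+\cap E_j^-)\le \frac K{j+1}\qquad(0\le j\le m).$$
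*Then $\mathbb P(E_m^+)\le\kappa_m\sqrt{K/(m+1)}$.*

Two-sided outliers are rare by a counting argument, which gives the following bound.

**Proposition 5.** *For every window score and $1\le m\le n$,*
$$\mathbb P\big(\#\{1\le t\le m:Y_t\ge Y_0\}\le\ell\big)\le\kappa_m\sqrt{\frac{2\ell+1}{m+1}}.$$

We now apply these results to the minimum cost.

**Theorem 6.** *Let $1\le m\le n$. Suppose that, on the event $\mathcal E=\{0<C_0<\infty\}$, a recourse of cost at most $C_0+\varepsilon$ is issued.*

*1. If $\varepsilon=0$ and $\mathbb P(\mathcal E,\ C_t=C_0)=0$ for $1\le t\le m$, then*
$$\mathbb P(\mathcal E,\ I_m\le\ell)\le\kappa_m\sqrt{\frac{2\ell+1}{m+1}}.$$

*2. For any $\varepsilon\ge0$, with ties allowed, $\mathbb P(\mathcal E,\ I_m=0)\le\kappa_m\sqrt{K_\varepsilon/(m+1)}$, where*
$$K_\varepsilon=\max_{0\le j\le m}\mathbb E\,\#\Big\{0\le t\le j:\ C_t+\varepsilon\ge\max_{0\le s\le j}C_s\Big\}.$$

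*Remark.* Consider linear classifiers with Euclidean cost and unrestricted actions. Distinct halfspaces have distinct affine signed-distance functions. Hence, if $f_t\ne f_0$ almost surely, the no-tie condition holds for Lebesgue-almost every user. It can fail for discrete actions, and part 2 covers that case.

The invalidation lower bound of Upadhyay et al. (2021) concerns linear models and Gaussian inputs. Theorem 6 has neither restriction. Part 2 also shows what durability requires: for a constant survival probability, the extra cost $\varepsilon$ must bring order $m$ dates, in expectation, within reach of the peak cost.

## 5 Recourse Generation with a Target Invalidation Rate

A recourse generator adapts to the current model, so its success depends on two successive windows and on their order. Our main theorem extends Proposition 5 to such quantities, with the same leading term.

**Theorem 7.** *For every update score and $1\le N\le n$,*
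$$\mathbb P\big(\#\{1\le t\le N:R_t\ge R_0\}\le\ell\big)\le\kappa_N\left(\sqrt{\frac{2\ell+1}{N+1}}+\frac6{(N+1)^{1/9}}\right).\tag{1}$$

A *generator* is a fixed map from a window $S_t$ and a parameter $\lambda\in\Lambda\subset\mathbb R$ to a recourse $\boldsymbol x_t(\lambda)$. The parameter may be a score margin, an uncertainty radius or a penalty weight. Define
$$R_t=\min\{\lambda\in\Lambda: f_t(\boldsymbol x_{t-1}(\lambda'))=1\text{ for all }\lambda'\in\Lambda,\ \lambda'\ge\lambda\},\tag{2}$$
with $\min\emptyset=\infty$. We assume that the minimum is attained when the set is nonempty, as it is for finite $\Lambda$.

---

**Algorithm 1** Backtested recourse

**Input:** models $f_{-N},\dots,f_0$, the generator's outputs at these dates, and an integer $\ell<N$.

1. Compute $R_{-N+1},\dots,R_0$ from (2).
2. Let $\hat\lambda$ be the $(\ell+1)$-th largest of these values.

**Output:** $\boldsymbol x^{\rm CF}=\boldsymbol x_0(\hat\lambda)$, or no recommendation if $\hat\lambda=\infty$.

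---

**Theorem 8.** *For every generator and $1\le N\le n$, the probability that Algorithm 1 issues a recourse that $f_1$ rejects is at most the right side of (1). If the generator does not depend on the window, the term $6(N+1)^{-1/9}$ can be omitted.*

A user with tolerance $\gamma$ takes the largest $\ell$, if one exists, for which the bound is at most $\gamma$. As $N\to\infty$ with $N/n\to0$, this gives $\ell/N\to\gamma^2/2$.

*Remark.* The same proof applies to prediction sets. Let $R_t$ be the nonconformity score of the arriving record under the model trained on $S_{t-1}$. The usual level-$\alpha$ conformal set built from the last $N\le n$ such scores has $\ell+1=\lfloor\alpha(N+1)\rfloor$. Under Assumption 1, its miscoverage is therefore at most $\kappa_N\big(\sqrt{2\alpha}+6(N+1)^{-1/9}\big)$.

We can also bound the cost for a *fixed plan*. This is a family of actions $\boldsymbol x(\lambda)$ of cost $\lambda\ge0$, chosen without the data, such that $f_t$ accepts $\boldsymbol x(\lambda)$ exactly when $\lambda\ge C_t$.

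**Proposition 9.** *Suppose $\mathbb EC_0^2<\infty$, and let $\sigma^2=\mathbb E(C_1-C_0)^2$. For $1\le m\le n/2$,*
$$\mathbb E\max_{0\le t\le m}(C_t-C_0)^2\le25\,m\sigma^2.$$

For a fixed plan, Markov's inequality shows that an extra cost of $5\sigma\sqrt{m/\gamma}$ keeps the recourse valid throughout $m$ updates with probability at least $1-\gamma$.

If $\sigma$ is unknown, run Algorithm 1 with $\ell=0$ and $N+1=\lceil4/\gamma^2\rceil\le n/100$. The invalidation probability at the next update is at most $\gamma$. By Proposition 9 in reversed time, the root mean square extra cost is at most $10\sigma/\gamma$.

## 6 Exact Examples

### 6.1 Tightness of the rates

Let the records be uniform on $(0,1)$, and let $f_t$ accept $x$ when $x$ is at least the mean of $S_t$. The user starts at $0$ and follows the plan $x(\lambda)=\lambda$, at cost $\lambda$. We call this the moving-average learner.

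**Proposition 10.**

*1. For the moving-average learner and $\ell<m\le n$, the minimum-cost recourse satisfies*
$$\mathbb P(I_m\le\ell)\ge\tfrac14\sqrt{(\ell+1)/(m+1)}.$$
*Algorithm 1 with $N=m$ has invalidation probability at least the same quantity.*

*2. Let $\tau$ be an independent waiting time with $\mathbb P(\tau=j)=p(1-p)^j$ for $j\ge0$. Under the conditions of Theorem 6(1), with $m\le n/2$, every learner satisfies*
$$\mathbb P(\mathcal E,\ I_\tau=0)\le\sqrt p+\frac m{n-m}+(1-p)^{m+1}.$$
*For the moving-average learner, the left side tends to $\sqrt p$ as $n\to\infty$.*

Thus, for a memoryless waiting time and long windows, $\sqrt p$ is exactly the best survival probability among learners without ties. Table 1 evaluates the formulas for fixed horizons.

Table 1: Survival probability of a minimum-cost recourse ($n=10^6$).

| Updates $m$ | Moving average (exact) | Upper bound in Theorem 6(1) |
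|---|---|---|
| 9 | 0.1855 | 0.3164 |
| 99 | 0.0566 | 0.1005 |
| 399 | 0.0282 | 0.0510 |

### 6.2 Necessity of the assumptions

A constant learner never invalidates a recourse, so Theorem 6(1) needs a condition on ties.

Symmetry is also needed. With uniform records, let the threshold $C_t$ be the position of the smallest record in the window plus $Z_{t+n}$. With probability $(n-m)/(n+m)$, the smallest of $Z_1,\dots,Z_{n+m}$ has its index in $\{m+1,\dots,n\}$. In that case $C_0>\dots>C_m$, and the minimum-cost recourse survives. With the threshold $n+1-C_t$ instead, Algorithm 1 fails with probability at least $(n-N)/(n+N)$.

## 7 Conclusion

For symmetric learners retrained on a sliding window of i.i.d. records, and horizons up to the window length, we have proved square-root laws for the lifetime of minimum-cost recourse without ties and for the reliability of backtesting.

The guarantees are marginal over the data stream and do not cover drift in the distribution of the records. Our cost guarantee covers fixed plans only. The remainder in Theorem 7 is uniform over all learners and generators, but it is small only for very long archives. We do not know its optimal order, or the optimal constant for a fixed horizon.

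## A Preliminaries

By attaching independent uniform tags, we may assume that all records are distinct. Given $S_t$, all orders of its records are then equally likely.

### A.1 Disjoint random tuples

Let $(a,a')$ be a uniformly random pair of disjoint ordered $b$-tuples of distinct elements from a set of size $b+e$, where $e\ge b$. For mean-zero functions $u,u'$,
$$|\mathbb E\,u(a)u'(a')|\le\frac be\,\|u\|_2\|u'\|_2.\tag{3}$$
Given the underlying sets, the two orders are independent, so we may average over them. The Kneser graph on $b$-subsets has eigenvalue $\binom eb$ on the constants and eigenvalues $(-1)^j\binom{e-j}{b-j}$, $1\le j\le b$, on their orthogonal complement (Lovász, 1979). The largest ratio in absolute value is $b/e$, which gives (3).

### A.2 Sampling without replacement

Let $A$ be a uniform $k$-subset of $\{1,\dots,n\}$, with $k<n$, and put
$$\theta_k=\frac{k}{(n-k)(n-1)}.$$
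For numbers $y_1,\dots,y_n$ with population variance $s^2$, their mean outside $A$ has variance $\theta_ks^2$. We also need the dual bound: for $\psi(A)\in[0,1]$,
$$\frac1n\sum_{i=1}^n\big(\mathbb E[\psi\mid i\notin A]-\mathbb E\psi\big)^2\le\frac{\theta_k}4.\tag{4}$$
To prove it, let $c_i=\operatorname{Cov}(\psi,\mathbf 1_{i\in A})$. The $i$-th difference equals $-nc_i/(n-k)$. The covariance matrix of the indicators has largest eigenvalue $k(n-k)/(n(n-1))$. By Cauchy–Schwarz, $\sum_ic_i^2$ is at most this eigenvalue times $\operatorname{Var}\psi\le1/4$.

### A.3 Distribution functions

Let $F,G$ be Lipschitz, nondecreasing functions that run from $0$ to $1$ on a common compact interval. Then
$$\|F-G\|_\infty^3\le3\int(F-G)^2\,dF,\tag{5}$$
$$\int(F-G)^2\,dF=2\int F(F-G)\,dF+2\int G(G-F)\,dG.\tag{6}$$

For (5), suppose $F(v)-G(v)=\delta>0$. On $\{u\le v:F(u)\ge G(v)\}$ we have $F(u)-G(u)\ge F(u)-G(v)$, so this set contributes at least $\delta^3/3$. A negative difference is handled in the same way to the right of $v$.

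For (6), expand both sides and use $\int F^2dF=\int G^2dG=1/3$ and $\int G^2dF=1-2\int FG\,dG$.

## B Proofs

### B.1 Proof of Lemma 4

The case $j=0$ of the hypothesis gives $K\ge1$. First assume $100(m+1)\le n$, and fix $1\le j\le m$.

**Step 1: a separate pool for each time scale.** Let $r$ be the largest integer with $2^{r-1}\le j$. Set $T_0=0$ and, for $1\le k\le r$,
$$u_k=2^{k-1},\quad T_k=\min(2^k-1,j),\quad b_k=T_k-T_{k-1},\quad e_k=\Big\lfloor\frac n7\Big(\frac{u_k}j\Big)^{1/4}\Big\rfloor.$$
Then $T_r=j$, $T_{k-1}+1=u_k$ and $b_k\le u_k$. The number inside the floor is at least $14u_k$. Hence $e_k\ge b_k$, and rounding keeps at least $13/14$ of that number. Since $\sum_k(u_k/j)^{1/4}\le(1-2^{-1/4})^{-1}<6.3$, we have $\sum_k(b_k+e_k)\le j+0.9n\le n$ and
$$\sum_k\frac{b_k}{e_k\sqrt{u_k}}\le\frac{14}{13}\cdot\frac{7\sqrt j}n\cdot6.3\le\frac{50\sqrt j}n.\tag{7}$$

Starting from $S_0$, the $t$-th forward step deletes $Z_t$, and the $t$-th backward step deletes $Z_{n+1-t}$. Choose disjoint pools $P_k\subset\{1,\dots,n\}$ of sizes $b_k+e_k$, such that $P_k$ contains $t$ and $n+1-t$ whenever $T_{k-1}<t\le T_k$.

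Permute the records within each pool uniformly and independently. This preserves the law of the stream. Let $\mathcal G$ be generated by $\xi_0$ and the unpermuted records of $S_0$. It determines $Y_0$.

Let $a_k$ and $a_k'$ be the tuples deleted in the $k$-th forward and backward blocks. Given $\mathcal G$, the pairs $(a_k,a_k')$ are independent, and each is distributed as in (3). The records inserted in the two directions, together with their variables $\xi_{\pm t}$, are independent and have the same law. Hence a single function $\phi$, depending on $\mathcal G$, satisfies
$$\mathbb P(E_j^+\mid\mathcal G,a,a')=\phi(a),\qquad\mathbb P(E_j^+\cap E_j^-\mid\mathcal G,a,a')=\phi(a)\phi(a').$$

**Step 2: averaging out the early blocks.** In this step, all expectations are conditional on $\mathcal G$. Let $Q_i=\mathbb P(E_i^+\mid\mathcal G)$. Let $\phi_k$ be $\phi$ averaged over $a_1,\dots,a_{k-1}$, so that $\phi_1=\phi$ and $\phi_{r+1}=Q_j$.

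The event $E_j^+$ implies $E^+_{T_{k-1}}$, which does not involve $a_k,\dots,a_r$. Therefore $0\le\phi_k\le Q_{T_{k-1}}$, and
$$\mathbb E\phi_k^2\le Q_jQ_{T_{k-1}}.$$

The difference $\psi_k=\phi_k-\phi_{k+1}$ has mean zero in $a_k$ when the later blocks are fixed. Conditioning on the later pairs gives
$$\mathbb E\,\phi_k(a)\phi_k(a')=\mathbb E\,\phi_{k+1}(a)\phi_{k+1}(a')+\mathbb E\,\psi_k(a)\psi_k(a').$$
By (3) and Cauchy–Schwarz, the last term is at least $-(b_k/e_k)\mathbb E\psi_k^2\ge-(b_k/e_k)\mathbb E\phi_k^2$. Summing over $k$ yields
$$\mathbb P(E_j^+\cap E_j^-\mid\mathcal G)\ge Q_j(Q_j-B),\qquad B=\sum_k\frac{b_k}{e_k}Q_{T_{k-1}}.$$
It follows that $Q_j\le\sqrt{\mathbb P(E_j^+\cap E_j^-\mid\mathcal G)}+B$.

**Step 3: closing the recursion.** Let $M=\max_{0\le i\le m}\mathbb P(E_i^+)\sqrt{(i+1)/K}$. Taking expectations and using Jensen's inequality and (7),
$$\mathbb P(E_j^+)\le\sqrt{\frac K{j+1}}+M\sqrt K\,\frac{50\sqrt j}n.$$
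Together with $K\ge1$, this gives $M\le1+50M(m+1)/n$. Hence $M\le\kappa_m$.

**Step 4: longer horizons.** Suppose $100(m+1)>n$. If $n<200$, the claimed bound exceeds one. Otherwise let $m'=\lfloor n/100\rfloor-1$, so that $1\le m'<m$ and $m+1\le200(m'+1)$. Then
$$\mathbb P(E_m^+)\le\mathbb P(E_{m'}^+)\le2\sqrt{\frac K{m'+1}}\le30\sqrt{\frac K{m+1}}.\qquad\blacksquare$$

### B.2 Proof of Proposition 5

Take $\succ$ to be $\ge$. We use the counting argument of Chikina et al. (2017). Call $t\in\{0,\dots,j\}$ special if $E_j^+\cap E_j^-$ holds after the origin is moved to $t$. Then at most $2\ell$ other indices in $\{0,\dots,j\}$ have score at least $Y_t$. Applying this to a special index of least score shows that there are at most $2\ell+1$ special indices.

By stationarity, $(j+1)\mathbb P(E_j^+\cap E_j^-)\le2\ell+1$. Lemma 4 completes the proof. $\blacksquare$

### B.3 Proof of Theorem 6

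The sequence $C_t$ is a window score. If $C_t>C_0+\varepsilon$, then $f_t$ rejects $\boldsymbol x^{\rm CF}$.

In part 1, almost surely on $\mathcal E$, every date with $C_t\ge C_0$ is therefore an invalidation. Proposition 5 gives the claim.

For part 2, take $\ell=0$ and let $y\succ y'$ mean $y>y'+\varepsilon$. Every special index $t\in\{0,\dots,j\}$ satisfies $C_t+\varepsilon\ge\max_{0\le s\le j}C_s$. By stationarity, Lemma 4 applies with $K=K_\varepsilon$. $\blacksquare$

### B.4 Proof of Theorem 7

The reduction in Step 4 of B.1 applies to both terms of (1), so assume $100(N+1)\le n$. Replacing $\rho$ by $\lfloor k\arctan\rho\rfloor$ leaves the count unchanged for all large $k$, outcome by outcome. By dominated convergence and relabeling, we may assume that $\rho$ takes values in $\{1,\dots,J\}$.

Put $D=\lceil N^{7/9}\rceil$. Then
$$\sqrt{\frac{2(\ell+D-1)+1}{N+1}}\le\sqrt{\frac{2\ell+1}{N+1}}+\sqrt2\,N^{-1/9}.\tag{8}$$
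If $\ell+D>N$, the left side of (8) is at least one, and (1) is trivial. So assume $\ell+D\le N$.

Let $w(x)$ equal $1$ for $x\le\ell$, equal $0$ for $x\ge\ell+D$, and be linear in between. For $v\in\{1,\dots,J+1\}$, define
$$W_s(v)=w\big(\#\{s<t\le s+N:R_t\ge v\}\big),$$
and interpolate linearly in $v$. Each $W_s$ is a function of the kind considered in A.3, and $\|W_0-W_1\|_\infty\le1/D$. By stationarity, the probability in (1) is at most $\mathbb EW_1(R_1)$.

Define the random functions
$$F_s=\mathbb E[W_s\mid S_s],\qquad G=\mathbb E\big[W_1\mid Z_1,\{Z_2,\dots,Z_n\},Z_{n+1}\big].$$
The variables conditioned on in $G$ determine $S_0$, $S_1$ and $R_1$. In particular, $\mathbb EW_1(R_1)=\mathbb EG(R_1)$. Finally, since $n\ge100(N+1)$,
$$\eta:=(3\theta_N/4)^{1/3}\le0.05\,N^{-1/3}.$$

**Step 1: forgetting which record is newest.** The function $W_1$ does not involve $Z_1$. Given $S_1$, it depends on the order of that window only through the ordered tuple of the first $N$ records to leave.

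Fix $v$, and let $\psi(A)$ be the conditional mean of $W_1(v)$ given $S_1$ and the set $A$ of these $N$ records. Given that record $i$ is the newest, $A$ is uniform among the $N$-subsets avoiding $i$. Thus $G(v)=\mathbb E[\psi\mid i\notin A]$ and $F_1(v)=\mathbb E\psi$. By (4),
$$\mathbb E\big[(G(v)-F_1(v))^2\mid S_1\big]\le\theta_N/4.$$
The measure $dF_1$ is determined by $S_1$. Integrating against it and using (5) and Jensen's inequality gives
$$\mathbb E\|G-F_1\|_\infty\le\eta.\tag{9}$$

**Step 2: comparing successive windows.** Swapping $Z_1$ and $Z_{n+1}$ shows that $(S_0,S_1)$ is an exchangeable pair. By stationarity, $F_0$ and $F_1$ are the same function of their respective windows, so $(F_0,F_1)$ is exchangeable too. Identity (6) gives
$$\mathbb E\int(F_0-F_1)^2\,dF_0=4\,\mathbb E\int F_0(F_0-F_1)\,dF_0.$$

Write $F_0-F_1=(F_0-G)+(G-F_1)$. For every $v$,
$$\mathbb E[F_0(v)-G(v)\mid S_0]=\mathbb E[W_0(v)-W_1(v)\mid S_0]\le1/D.$$
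Using this, (9) and $\int F_0\,dF_0=1/2$, we obtain $\mathbb E\int(F_0-F_1)^2dF_0\le2/D+2\eta$. By (5),
$$\mathbb E\|F_0-F_1\|_\infty\le(6/D+6\eta)^{1/3}.\tag{10}$$
Both (9) and (10) are uniform in $v$, so they apply at the random level $R_1$.

**Step 3: passing to a window score.** At each date $t$, independently draw a uniform record $a\in S_t$ and a fresh record $Z'$. Set $Y_t=\rho(a;S_t\setminus\{a\};Z')$, which is a window score. Given $S_0$, the variable $Y_0$ has the same law as $R_1$ and is independent of $W_0$. Hence
$$\mathbb EF_0(R_1)=\mathbb EW_0(Y_0)=\mathbb Ew(L),\qquad L=\sum_{t=1}^N\mathbf 1\{R_t\ge Y_0\}.$$

Let $L'=\sum_{t=1}^N\mathbf 1\{Y_t\ge Y_0\}$, and put $X_t=\mathbf 1\{R_{t+1}\ge Y_0\}-\mathbf 1\{Y_t\ge Y_0\}$. Then $|L-L'|\le1+|\sum_{t=1}^{N-1}X_t|$.

Let $\mathcal F_t$ be generated by $S_0$, the records $Z_1,\dots,Z_t,Z_{n+1},\dots,Z_{n+t}$, and $Y_0,\dots,Y_{t-1}$. The variable $X_t$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the next record to leave is uniform among the $n-t$ survivors from $S_0$.

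For $a\in S_t$, let
$$H_a(v)=\mathbb P_{Z'}\big(\rho(a;S_t\setminus\{a\};Z')<v\big)$$
at the integers $1,\dots,J+1$, and interpolate linearly. Let $H^{\rm all}$ and $H^{\rm old}$ be the averages of $H_a$ over $S_t$ and over the survivors. Then
$$|\mathbb E[X_t\mid\mathcal F_t]|\le\|H^{\rm old}-H^{\rm all}\|_\infty.$$Given $S_t$ alone, the survivors form a uniform subset of size $n-t$. By A.2, $H^{\rm old}(v)$ has conditional mean $H^{\rm all}(v)$ and conditional variance at most $\theta_t/4\le\theta_N/4$. As in Step 1, $\mathbb E\|H^{\rm old}-H^{\rm all}\|_\infty\le\eta$.

The centered variables $X_t-\mathbb E[X_t\mid\mathcal F_t]$ are martingale differences of variance at most one. Therefore
$$\mathbb E|L-L'|\le1+\sqrt N+N\eta.\tag{11}$$

**Step 4: collecting the errors.** The function $w$ is $1/D$-Lipschitz, and $w(L')\le\mathbf 1\{L'\le\ell+D-1\}$. By (9)–(11),
$$\mathbb EW_1(R_1)\le\mathbb P(L'\le\ell+D-1)+\eta+\Big(\frac6D+6\eta\Big)^{1/3}+\frac{1+\sqrt N+N\eta}D.$$
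The last three terms are at most $0.05$, $1.85$ and $2.05$ times $N^{-1/9}$, respectively. Bound the first term by Proposition 5 and (8). Since $\kappa_N\ge1$ and
$$(4+\sqrt2)N^{-1/9}\le6(N+1)^{-1/9},$$
inequality (1) follows. $\blacksquare$

### B.5 Proof of Theorem 8

The quantity in (2) is a function of $(S_{t-1},S_t)$, so it is an update score. If the issued recourse is rejected, then $R_1>\hat\lambda$. Hence at most $\ell$ of $R_0,\dots,R_{1-N}$ are at least $R_1$.

Reversing the stream preserves its law and exchanges the first and last arguments of $\rho$. Theorem 7 therefore bounds this event.

If the generator ignores the window, $R_t$ depends only on $S_t$. Proposition 5 then applies in place of Theorem 7. $\blacksquare$

### B.6 Proof of Proposition 9

We adapt the forward–backward martingale decomposition of Lyons & Zheng (1988), in the discrete form used by Naor et al. (2006).

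Write $C_t=C(S_t)$. For $a\in S$, put
$$d(S,a)=\mathbb E_{Z'}\,C\big((S\setminus\{a\})\cup\{Z'\}\big)-C(S),$$
and let $\bar d(S)$ be its average over $a\in S$. For a uniform $a\in S_t$, Jensen's inequality gives $\mathbb Ed(S_t,a)^2\le\sigma^2$.

Reveal the windows in order, starting from $S_0$. The conditional mean of $C_{t+1}-C_t$ is the average of $d(S_t,\cdot)$ over the $n-t$ survivors from $S_0$. Thus, for $1\le t<m$,
$$C_{t+1}-C_t=M_t+\bar d(S_t)+e_t,$$
where the $M_t$ are martingale differences with $\|M_t\|_2\le\sigma$. By A.2, $\mathbb Ee_t^2\le\theta_t\sigma^2\le\sigma^2/m$.

Revealing the windows backward from $S_m$ gives
$$C_{t-1}-C_t=M_t'+\bar d(S_t)+e_t',$$
with reverse martingale differences $M_t'$ and the same bounds. Subtracting cancels $\bar d$. Summing, for $1\le k\le m$,
$$2(C_k-C_0)=\sum_{t=1}^{k-1}M_t-\sum_{t=1}^{k-1}M_t'+\sum_{t=1}^{k-1}(e_t-e_t')+\big[(C_k-C_{k-1})+(C_1-C_0)\big].$$

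Take the maximum absolute value over $k$, and then the $L^2$ norm.

- The first sum contributes at most $2\sigma\sqrt m$, by Doob's inequality.
- The second is its total minus a reverse martingale, so it contributes at most $3\sigma\sqrt m$.
- The third contributes at most $2\sigma\sqrt m$, by the triangle inequality.
- The bracket contributes at most $\sigma\sqrt m+\sigma$.

The total is at most $9\sigma\sqrt m$. Dividing by two and squaring proves the claim. $\blacksquare$

### B.7 Proof of Proposition 10

**Part 1.** For $1\le t\le m\le n$, the increments $C_t-C_{t-1}=(Z_{t+n}-Z_t)/n$ are i.i.d., symmetric and continuous. Sparre Andersen's theorem (Feller, 1971, §XII.8) states that exactly $j$ of the first $m$ partial sums of such increments are positive with probability $v_jv_{m-j}$, where $v_j=4^{-j}\binom{2j}j$.

The sequence $v_j$ decreases, and $v_j\ge1/(2\sqrt{j+1})$. Hence
$$\mathbb P(I_m\le\ell)\ge(\ell+1)v_\ell v_m\ge\tfrac14\sqrt{(\ell+1)/(m+1)}.$$
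Algorithm 1 fails exactly when at most $\ell$ of $C_0,\dots,C_{1-N}$ are at least $C_1$. For $N=m$, time reversal shows that this event has the same probability.

**Part 2.** Define $E_j^\pm$ with $Y=C$, $\ell=0$ and the relation $\ge$. Use the construction in B.1 with a single pool of size $n$ and a single block of length $m$. Put
$$\phi(a)=\sum_{j=0}^mp(1-p)^j\,\mathbb P(E_j^+\mid\mathcal G,a),\qquad Q=\mathbb E[\phi(a)\mid\mathcal G].$$
Since $0\le\phi\le1$, inequality (3) gives
$$\mathbb E[\phi(a)\phi(a')\mid\mathcal G]\ge Q\Big(Q-\frac m{n-m}\Big).$$

A finite sequence has at most one strict maximum. By stationarity, $\sum_{i+j=k}\mathbb P(E_i^-\cap E_j^+)\le1$ for every $k$. Therefore
$$\mathbb E\,\phi(a)\phi(a')\le p^2\sum_{k\ge0}(1-p)^k=p.$$
As in B.1, it follows that $\mathbb EQ\le\sqrt p+m/(n-m)$.

Almost surely, the event $\mathcal E\cap\{I_\tau=0,\ \tau\le m\}$ implies $E_\tau^+$, so its probability is at most $\mathbb EQ$. Adding $\mathbb P(\tau>m)=(1-p)^{m+1}$ gives the upper bound.

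For the moving-average learner, $\mathbb P(I_j=0)=v_j$ for $j\le n$. The survival probability therefore tends to $\sum_{j\ge0}p(1-p)^jv_j=\sqrt p$. $\blacksquare$
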